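# Universal Quantum Channel Compiling Costs One Qutrit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the workspace that a finite gate set needs in order to compile every quantum channel on $d$ levels without feedforward. The answer is $3d-\Theta(d^{1/3})$ levels. One ancillary qutrit always suffices. For large systems one ancillary qubit does not, whichever elementary channels are chosen, even when all unitary gates and classical randomness are free. Our compiler uses two fixed non-unitary channels and reaches accuracy $\epsilon$ with $O(\log\frac1\epsilon)$ uses of them. The lower bound holds for sequences of any length. If the elementary channels may depend on $\epsilon$, a single one suffices on $\lceil 5d/2\rceil$ levels, whereas no bounded number suffices below $2d-O(1)$ levels.

---

The Solovay–Kitaev theorem lets a finite set of gates approximate every unitary efficiently and with no extra space [1]. Open systems behave differently. Some channels have no nontrivial factorization [2–4], and Gong, Jiang and Deng showed that, without ancillas, no finite set of elementary channels is universal even together with all unitaries [5]. They also noted that the obstruction disappears in a sufficiently large Hilbert space. This leaves a basic question: how much space does a Solovay–Kitaev theorem for channels require?

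Stinespring dilation uses an ancilla of dimension $d^2$, and a recent universality theorem with a resettable environment also keeps a register of this size [6]. Classical randomness reduces the ancilla dimension to $d$ [7,8]. This is optimal when the only irreversible operation is a final partial trace [8]. Postselection allows smaller ancillas for unital channels [9]. One ancillary qubit is enough if it is measured repeatedly and an external controller stores the outcomes and adapts the gates [8,10,11]. In continuous time, every channel is the long-time limit of a specially designed Lindbladian on $2d$ levels [12]. For finite gate sets that contain arbitrary dissipative gates, we know of no lower bound beyond the ancilla-free one. Kraus rank arguments fail there because dissipation can be repeated, and the determinant argument of Ref. [5] fails because the ancilla is discarded.

Here we find the minimal workspace, including the order of its subleading term. The evidence above suggests $2d$ levels, but the answer is $3d-\Theta(d^{1/3})$.

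*Notations.*—Let $d\ge2$. A *compiler of width* $D\ge d$ consists of an encoding channel from $\mathbb C^d$ to $\mathbb C^D$, a finite set of *elementary channels* on $\mathbb C^D$, and a decoding channel back to $\mathbb C^d$. We call all of these its *gates*. A *circuit* applies the encoder, then any finite sequence of elementary channels and arbitrary unitaries on $\mathbb C^D$, and then the decoder. A gate may use a fresh environment of any size, so $D$ counts only the memory that survives from one gate to the next. An ancilla of dimension $a$ gives $D=ad$.

A compiler is *universal* if its circuits are dense in the channels on $\mathbb C^d$. We write $D_{\min}(d)$ for the least width of a universal compiler. Errors are measured in the diamond norm, although $D_{\min}$ does not depend on this choice.

*A general construction for channel compilation.*—We begin with the upper bound.

**Theorem 1.** (1) Add an ancillary qutrit, and take as the only elementary channel the qutrit decay with Kraus operators $|0\rangle\langle0|+|1\rangle\langle1|$ and $|0\rangle\langle2|$. Then every channel of Kraus rank $k$ is compiled exactly with $k$ decays.

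(2) Let $s\ge1$ be an integer with $s^3+s<d$. There is a compiler of width $3d-s$ with two elementary channels that reaches every channel within error $\epsilon<1$, using them at most $s\lceil8d^3\ln(4s/\epsilon)\rceil+d^2$ times.

*Idea of the proof.* Complete proofs of all theorems are in the Supplementary Materials. We move the target, one Kraus operator at a time, from an input sector to an output sector. This is a discrete version of the decay construction in Ref. [12], and is related to the sequential measurements of Refs. [8,10,11]. A third sector lets one fixed decay imitate a Kraus operator with any singular values, which gives part (1).

We can save $s$ levels of the third sector if the Kraus operator has $s$ sizable singular values, or if it has $s$ vanishing ones. When no Kraus operator is of the first kind, trace preservation forces the Kraus rank to be at least about $d/s$. Once $d/s>s^2$, some linear combination is of the second kind.

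The free unitaries can then be replaced by Solovay–Kitaev sequences [1]. For fixed $d$, this yields an entirely finite gate set with sequences of length $\mathrm{polylog}(1/\epsilon)$.

*A matching lower bound.*—Our main result is that no compiler does substantially better.

**Theorem 2.** Let $n\ge256$ be an integer with $400n\le d$, and suppose that
$$D<3d-9\sqrt{200n}-200\lceil d/n\rceil .\tag{1}$$
Then no compiler of width $D$ is universal. This remains true if random mixtures of circuits are allowed.

Taking $n=\lceil d^{2/3}\rceil$ and combining with Theorem 1, we obtain for all large $d$
$$3d-330\,d^{1/3}\;\le\;D_{\min}(d)\;\le\;3d-d^{1/3}+2 .\tag{2}$$
Taking $n=256$ excludes $D=2d$ for all $d\ge2^{17}$. Thus, for 17 or more qubits, the smallest ancilla that supports a finite universal set is exactly a qutrit.

*Idea of the proof.* Cutting a circuit at any time factors the target through $D$ levels. For a generic target, such a factorization gives a linear space of matrices of rank at most two, and these spaces are classified [13]. It follows that every accurate circuit passes through a stage that resembles the construction above, with an input sector and an output sector of $d$ levels each.

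We choose a target whose Kraus operators have nearly full rank but are very close to having rank $O(d^{1/3})$. We then show that a fixed gate with too few spare levels can transfer such operators only by disturbing the output sector by a comparable amount. Finally, the disturbances add up along the circuit, so many weak steps do not help.

*Accuracy-dependent elementary channels.*—Ref. [5] also considers elementary sets that depend on $\epsilon$ but have bounded size. These have a different threshold.

**Theorem 3.** (1) For every $\epsilon>0$, there is a compiler of width $\lceil5d/2\rceil$ with one elementary channel that reaches every channel within error $\epsilon$.

(2) If $d\ge14$ and $D\le2d-11$, the number of elementary channels needed to reach every channel within error $\epsilon$ diverges as $\epsilon\to0$.

Part (2) of Theorem 1 in Ref. [5], with its multi-qubit extension, asserts that a bounded number suffices at $D=d$. Our part (2) rules this out for $d\ge14$. The discrepancy arises because some elementary maps used there, such as the one with Bloch matrix $\mathrm{diag}(1,1,1-\delta)$, are not completely positive. The proposed contrast between fixed and accuracy-dependent sets is nevertheless real. For large $d$ it occurs at every width with $\lceil5d/2\rceil\le D<3d-330d^{1/3}$.

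*Discussion and conclusion.*—We have shown that finite universal gate sets for channels first appear at $3d-\Theta(d^{1/3})$ levels. Since one ancillary qubit suffices with feedforward, removing the classical controller costs exactly the replacement of that qubit by a qutrit.

Three questions remain open. We have not optimized constants, and we do not know the smallest $d$ for which a qubit fails. The threshold for accuracy-dependent sets is located only between $2d-10$ and $\lceil5d/2\rceil$. Finally, Theorem 2 uses compactness, so it gives no explicit error floor for a given gate set.

---

# Supplementary Materials

Below, $\|\cdot\|$ and $\mathrm{dist}$ refer to the Hilbert–Schmidt norm, and $\|\cdot\|_\infty$ is the operator norm. We write $\sigma_j$ for the $j$-th largest singular value, and $\lambda_j(\Lambda)$ for the $j$-th largest eigenvalue of the unnormalized Choi matrix of a map $\Lambda$. Identity factors and reorderings of tensor factors are suppressed. We often use that the $a\times b$ matrices of rank at most $r$ form a complex algebraic cone of codimension $(a-r)(b-r)$.

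## A. Proof for Theorem 1

### I. Transfers

Let $0\le s\le d/2$, and write $\mathbb C^{3d-s}=\mathcal W\oplus\mathcal O$ with $\mathcal O=\mathbb C^d$. The encoder embeds the input isometrically in $\mathcal W$. The decoder is any channel that acts as the identity on $\mathcal O$. A contraction $N:\mathcal W\to\mathcal O$ defines an elementary channel with Kraus operators $\sqrt{I-N^\dagger N}\oplus I$ and $N$.

Let $\mathcal T\subset\mathcal W$ have dimension at most $d$. We say that $N$ *hosts* a contraction $C:\mathcal T\to\mathcal O$ if $\iota^\dagger N^\dagger N\iota=C^\dagger C$ for some isometry $\iota:\mathcal T\to\mathcal W$. Put $Q=\sqrt{I-C^\dagger C}$. Then $N\iota=U^\dagger C$ for a unitary $U$ on $\mathcal O$, and $\sqrt{I-N^\dagger N}\,\iota=\iota'Q$ for an isometry $\iota'$.

Apply a unitary extension of $\iota\oplus U^\dagger$, then the elementary channel, and then a unitary that undoes $\iota'\oplus U^\dagger$. For $\xi$ supported on $\mathcal T$, the result is the *transfer*
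$$\xi\oplus\omega\;\longmapsto\;Q\xi Q\oplus(\omega+C\xi C^\dagger).\tag{A1}$$

We use two choices of $N$. Both have rank at most $d$, so both fit into $\mathcal O$.

- Let $N_0^\dagger N_0$ have eigenvalues $1,0$ with multiplicities $d-s,d$. Then $N_0$ hosts every contraction of rank at most $d-s$. Indeed, a positive singular value is obtained by superposing one eigenvector of each kind, and a zero singular value uses one null vector.

- For $0<\theta<1$, let $N_\theta^\dagger N_\theta$ have eigenvalues $1,\theta^2,0$ with multiplicities $d-s,s,d-s$. Then $N_\theta$ hosts every contraction with $\sigma_s(C)=\theta$. To see this, pad the singular values with zeros to length $d$, and pair the $s$ largest with the $s$ smallest. Each pair satisfies $1\ge a^2\ge\theta^2\ge b^2\ge0$. By the converse of Cauchy interlacing [14], $\mathrm{diag}(a^2,b^2)$ is then a compression of $\mathrm{diag}(1,\theta^2,0)$. Each of the other $d-2s$ values uses one eigenvalue $1$ and one eigenvalue $0$.

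After several transfers, the circuit implements $\rho\mapsto S\rho S^\dagger\oplus\Delta(\rho)$ for a contraction $S:\mathbb C^d\to\mathcal T$. We keep the target in the form
$$\Phi(\rho)=\Delta(\rho)+\Theta(S\rho S^\dagger),\tag{A2}$$
where $\Theta$ is a channel from $\mathcal T$ to $\mathcal O$. Initially $\dim\mathcal T=d$, $S=I$, $\Delta=0$ and $\Theta=\Phi$.

### II. Exact completion

Suppose that $\dim\mathcal T\le d-s$. Let $K_1,\dots,K_r$, with $r\le d^2$, be Kraus operators of $\Theta(S\cdot S^\dagger)$. Since $\sum_iK_i^\dagger K_i=S^\dagger S$, we have $K_1=CS$ for a contraction $C$, and $N_0$ hosts $C$. Transferring $C$ adds $K_1\cdot K_1^\dagger$ to $\Delta$ and leaves $S^\dagger S=\sum_{i\ge2}K_i^\dagger K_i$. After $r$ transfers we have $S=0$ and $\Delta=\Phi$.

For $s=0$ this applies from the start, with $N_0=I\otimes|0\rangle\langle2|$ and the partial trace as decoder. This proves part (1).

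### III. Removing $s$ dimensions

Now let $s\ge1$ with $s^3+s<d$, put $\theta=1/(2\sqrt d)$, and suppose that $\dim\mathcal T>d-s$. Choose at most $d^2$ mutually orthogonal Kraus operators $K_i$ of $\Theta$. There are two cases.

If some $K_i$ has $\sigma_s(K_i)\ge d^{-1/2}$, let $C$ be the positive multiple of $K_i$ with $\sigma_s(C)=\theta$. It is hosted by $N_\theta$.

Otherwise $\|K_i\|^2\le s$ for all $i$. These numbers sum to $\dim\mathcal T\ge d-s+1$, and those below $d^{-2}$ contribute at most $1$. Hence at least $(d-s)/s>s^2$ of the operators have $\|K_i\|^2\ge d^{-2}$. The maps $\mathcal T\to\mathcal O$ of rank at most $d-s$ form a cone of codimension at most $s^2$. This cone therefore contains a combination of these operators whose coefficient vector has norm one. Let $C$ be half of that combination. It is hosted by $N_0$.

In both cases $C=\sum_iz_iK_i$ with $\|z\|\le1/2$, and $\|C\|^2\ge1/(4d^2)$. So $Q$ is invertible and $\Theta-C\cdot C^\dagger$ is completely positive. The latter map equals $\Theta'(Q\cdot Q)$ for a channel $\Theta'$, so the transfer preserves (A2). It replaces $S$ by $QS$, where $\det Q\le e^{-1/(8d^2)}$.

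After $\lceil8d^3\ln(4s/\epsilon)\rceil$ transfers, the resulting bound on $\det(SS^\dagger)$ gives a unit vector $\psi\in\mathcal T$ with $\|\psi^\dagger S\|\le\epsilon/(4s)$. In the analysis we now replace $S$ by $(I-\psi\psi^\dagger)S$, remove $\psi$ from $\mathcal T$, and restrict $\Theta$. No gate is applied. The implemented map and the right side of (A2) each change by at most $\epsilon/(2s)$, and later gates cannot increase this error.

After $s$ such rounds, Sec. II completes the compilation with total error at most $\epsilon$. This proves part (2). ∎

## B. Generic channels and their cuts

Fix a compiler of width $D\le3d$ and an integer $k$ with $7\le k\le d/2$. For a tuple $K=(K_1,\dots,K_k)$ of $d\times d$ matrices, let $\mathcal K$ be its span. For each gate, fix a Stinespring isometry $G$, and let $\mathcal K_G$ be the span of its Kraus operators.

We call $K$ *generic* if it has the following properties.

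- **(G1)** Let $r\le3$, and let $X_1,\dots,X_k$ be $r\times r$ matrices whose span contains an invertible matrix. Then $\mathrm{rank}\sum_iK_i\otimes X_i\ge rd-r^2\sqrt k$. In particular, every nontrivial combination of the $K_i$ has rank at least $d-\sqrt k$.
- **(G2)** The ranges of any two linearly independent elements of $\mathcal K$ together span $\mathbb C^d$.
- **(G3)** If $G$ is a gate and $A,B$ are matrices with $B\mathcal K_GA\subset\mathcal K$, then $\dim B\mathcal K_GA\le6$.
- **(G4)** The $k^2$ matrices $K_i^\dagger K_j$ are linearly independent.

*Lemma 1.* Generic tuples are dense among the tuples with $\sum_iK_i^\dagger K_i=I$.

*Proof.* All four properties are invariant under $K_i\mapsto K_iS$ with $S$ invertible. Since we can renormalize, it suffices to show that each fails only on a proper real algebraic subset of the space of all tuples.

For (G1), fix the $X_i$ and choose $z$ with $\sum_iz_iX_i$ invertible. The tuples for which the nullity is at least $\nu$ form an algebraic cone. On the linear subspace $\{K_i=z_iA\}$, the condition says that $A$ has nullity at least $\nu/r$, which has codimension at least $(\nu/r)^2$. Every component of the cone meets this subspace at $0$, so the cone itself has codimension at least $(\nu/r)^2$. When $\nu>r^2\sqrt k$, this exceeds the number $r^2k$ of parameters in the $X_i$.

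If (G2) fails, there is a nonzero row vector $y$ such that the $k\times d$ matrix with rows $yK_i$ has rank at most $k-2$. For fixed $y$ this has codimension $2(d-k+2)$, which exceeds the $d-1$ projective parameters of $y$.

For (G3), the pair $(A,B)$ has at most $6d^2$ parameters. In the Grassmannian of $k$-planes, containing a given subspace of dimension at least $7$ has codimension at least $7(d^2-k)>6d^2$.

Finally, failure of (G4) is a real algebraic condition, and (G4) holds for $K_i=|1\rangle\langle i|$. ∎

Let $\Phi$ be a channel with a generic Kraus tuple, and put $\kappa=\lambda_k(\Phi)>0$. A *cut* is a factorization $\Phi=\Psi\circ\Lambda$ into channels through a space $H$ with $\dim H\le D$. Choose Stinespring isometries $A:\mathbb C^d\to H\otimes P$ and $B:H\to\mathbb C^d\otimes F$, where $P$ and $F$ are the past and future environments. Then
$$BA=\sum_iK_i\otimes x_i\tag{B1}$$
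with orthonormal $x_i\in P\otimes F$.

Let $p$ and $f$ be the dimensions of the smallest subspaces of $P$ and $F$ whose tensor product contains all the $x_i$. The operator $\rho_P=\mathrm{Tr}_HAA^\dagger$ has the same nonzero spectrum as the Choi matrix of $\Lambda$, and $p$ is the Kraus rank of $\Lambda$.

View the $x_i$ as matrices $P^*\to F$. Then $\sum_iK_i\otimes x_i$ has its range inside $\mathrm{ran}\,B$, so
$$\mathrm{rank}\sum_iK_i\otimes x_i\le D.\tag{B2}$$

For the rest of this section assume that $D<3d-9\sqrt k$. We use the following form of the classification in Ref. [13].

> *If every element of a complex subspace of $P\otimes F$ has rank at most two, and the subspace has dimension at least four, then it lies in $U\otimes F+P\otimes V$ for subspaces with $\dim U+\dim V\le2$.*

The dimension hypothesis excludes the only exception, the $3\times3$ skew-symmetric matrices.

*Lemma 2.* Suppose that a cut has $p,f\ge3$. Then there are unit vectors $u\in P$ and $v\in F$, an isometry $Y:\mathbb C^d\to H$, and a map $Z:\mathbb C^d\to H$ such that
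$$BY=I\otimes v,\qquad A=Z\otimes u+\sum_iYK_i\otimes a_i,\qquad Y^\dagger Z=0,\tag{B3}$$
where $a_i=v^\dagger x_i$. Moreover:

(a) Every $X:\mathbb C^d\to H$ with $BX\in I\otimes F$ is a multiple of $Y$.

(b) The map $\Delta=Y^\dagger\Lambda(\cdot)Y$ has its Kraus operators in $\mathcal K$, and $\lambda_{j+1}(\Lambda)\le\lambda_j(\Delta)\le\lambda_j(\Lambda)$ for all $j$.

*Proof.* By (B2) and (G1) with $r=3$, every element of the span of the $x_i$ has rank at most two. Since $p,f\ge3$, the classification forces $\dim U=\dim V=1$. Hence
$$x_i=u\otimes b_i+a_i\otimes v,\qquad b_i\perp v.$$
The $a_i$ span at least two dimensions modulo $u$, and the $b_i$ span at least two dimensions.

Apply to (B1) the functionals on $P$ that vanish on $u$. This shows that $\mathrm{ran}\,B\supset(\mathrm{ran}\,C)\otimes v$ for two independent $C\in\mathcal K$. By (G2), $\mathrm{ran}\,B\supset\mathbb C^d\otimes v$, which defines $Y$. It follows that $\sum_iK_i\otimes b_i=BZ$ for some $Z$, and (B3) holds.

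For (a), subtract a multiple of $Y$ so that $BX=I\otimes w$ with $w\perp v$. If $w\ne0$, then $\mathrm{ran}\,B$ contains $\mathbb C^d\otimes\mathrm{span}(v,w)$. Some functional on $F$ vanishes on $v$ and $w$ but not on all the $b_i$. It maps $BZ$ to a nonzero element of $\mathcal K$. By (G1) we get $D\ge2d+d-\sqrt k$, a contradiction.

For (b), we have $Y^\dagger A=\sum_iK_i\otimes a_i$. The environment marginal of this map is $\rho_P-\|Z\|^2uu^\dagger$, so the eigenvalues interlace. ∎

We call $K$ *flat* if $\|\sum_iz_iK_i\|_\infty^2\le\|z\|^2/172$ for all $z$. Put $\tau_0=\kappa/(dD)$, and call a cut *early* if $\lambda_3(\Lambda)>0$ and $\lambda_{86}(\Lambda)\le\tau_0$.

*Lemma 3.* If $K$ is flat and $k\ge172$, then every early cut has $p,f\ge3$ and $Z^\dagger Z\ge I/2$.

*Proof.* Clearly $p\ge3$. The operator $\Omega=\mathrm{Tr}_F\sum_ix_ix_i^\dagger$ has trace $k$ and norm at most $f$. By (B1), $\kappa\Omega\le\rho_P$. Since $\rho_P$ has rank at most $dD$, the eigenvalues of $\Omega$ beyond the 85th sum to at most $1$. Thus $k\le85f+1$, which gives $f\ge3$.

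The operator $\sum_ia_ia_i^\dagger$ is bounded above by both $\Omega$ and $I$, so its trace is at most $86$. By (B3) and flatness,
$$\|I-Z^\dagger Z\|_\infty=\Big\|\sum_iK_i\otimes a_i\Big\|_\infty^2\le\frac{86}{172}.\qquad∎$$

A *step* is a factorization $\Phi=\Psi\circ\mathcal E\circ\Lambda$ in which $\mathcal E$ is a gate or a unitary. It has one cut before $\mathcal E$ and one after. We mark the data of the second cut with primes.

*Lemma 4.* Every step satisfies $k\le6pf'$. If $k>12p$, then $p'\le6p+1$.

*Proof.* Let $A_1,\dots,A_p$ be Kraus operators of $\Lambda$, let $G$ be the isometry of $\mathcal E$, and let $\varphi$ be a functional on $F'$. The components of $\varphi B'GA=\sum_iK_i\otimes\varphi(x_i')$ span $\sum_a(\varphi B')\mathcal K_GA_a\subset\mathcal K$. Each summand has dimension at most $6$, by (G3) for a gate and trivially for a unitary. So the vectors $\varphi(x_i')$ span at most $6p$ dimensions.

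An element of the span of the $x_i'$ is determined by $f'$ such functionals, which gives $k\le6pf'$. If $k>12p$, then $f'\ge3$. Either $p'\le2$, or Lemma 2 applies. In the latter case, $\varphi=v'^\dagger$ shows that the $a_i'$ span at most $6p$ dimensions, so $p'\le6p+1$. ∎

## C. Rigidity of a fixed gate

Let $\mathcal M$ denote the matrices of rank less than $d-\sqrt k$, of whichever shape is needed. Fix an isometry $G:H\to H'\otimes E$ and an orthonormal basis $\{e\}$ of $E$. For maps $Y:\mathbb C^d\to H$ and $Y':\mathbb C^d\to H'$ and a unit vector $v\in E$, define
$$\beta=\|GY-Y'\otimes v\|,\qquad L_e=Y'^\dagger e^\dagger(I-vv^\dagger)G,\qquad h^2=\sum_e\mathrm{dist}(L_e,\mathcal M)^2.\tag{C1}$$
Here $\beta$ measures the disturbance of the output sector, and the $L_e$ are the jumps into that sector.

We call a triple $(Y_0,Y_0',v_0)$ *tame* if $h\le c\beta$ throughout some neighborhood of it, for some constant $c$. Tame triples form an open set.

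*Lemma 5.* Let $R\subset\mathbb C^d$ have dimension $m$, and let $\dim H\le D<3d-m-\sqrt k$. Suppose that $Y_0,Y_0'$ are isometries and $Z,Z'$ are injective maps on $\mathbb C^d$, with $Y_0^\dagger Z=0$ and $Y_0'^\dagger Z'=0$. Suppose also that
$$GY_0=Y_0'\otimes v_0,\qquad GZ=Z'\otimes u+Y_0'C,\qquad\mathrm{ran}\,C\subset R\otimes E\tag{C2}$$
for unit vectors $u,v_0\in E$. Then $(Y_0,Y_0',v_0)$ is tame.

*Proof.* Let $(Y,Y',v)$ be a nearby triple, and let $\Pi$ project onto $R^\perp$. The implied constants depend only on the fixed data.

*Step 1: $v$ is within $O(\beta)$ of $v_0$, up to a phase.* The space $W=\mathrm{ran}\,Y_0\oplus\mathrm{ran}\,Z$ has dimension $2d$. By (C2),
$$\Pi Y_0'^\dagger Gw=\Pi Y_0^\dagger w\otimes v_0\qquad(w\in W).\tag{C3}$$
Since $2d+(d-m)>D$, there is a unit vector $y\in R^\perp$ with $w=Yy\in W$. As $Y$ is close to $Y_0$, we have $\|\Pi Y_0^\dagger w\|\ge1/2$. We also have $\|(I-vv^\dagger)Gw\|\le\beta$. So (C3) gives $\|(I-vv^\dagger)v_0\|\le2\beta$.

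*Step 2: reduction to a fixed operator.* Put $J=(I-v_0v_0^\dagger)G$, $J_e=e^\dagger J$ and $\mathcal N=\ker J$. Then $G\mathcal N=\mathcal N'\otimes v_0$ for a subspace $\mathcal N'\subset H'$ of the same dimension. Let $\Pi'$ project onto $\mathcal N'$.

By Step 1, $JY=O(\beta)$. Because $J$ is fixed, $Y$ is within $O(\beta)$ of a map into $\mathcal N$. Applying $G$ shows that $Y'=\Pi'Y'+O(\beta)$. Therefore
$$L_e=Y'^\dagger\Pi'J_e+O(\beta).$$
Since $D-2d+m<d-\sqrt k$, it remains to show that $\mathrm{rank}\,\Pi'J_e\le D-2d+m$.

*Step 3: the rank bound.* Suppose first that $u$ is parallel to $v_0$. Then $J_e$ maps $W$ into $Y_0'R$, so $\mathrm{rank}\,J_e\le D-2d+m$.

Otherwise, for $x\ne0$, the component of $JZx$ orthogonal to $\mathrm{ran}\,Y_0'\otimes E$ is $Z'x\otimes(I-v_0v_0^\dagger)u\ne0$. Hence $\mathcal N\cap\mathrm{ran}\,Z=0$. The operator $\Pi Y_0'^\dagger J_e$ vanishes on $\mathcal N\oplus\mathrm{ran}\,Z$, so its rank is at most $D-\dim\mathcal N-d$. The subspace $Y_0'R^\perp$ lies in $\mathcal N'$ with codimension $\dim\mathcal N-d+m$. The sum of these two numbers bounds $\mathrm{rank}\,\Pi'J_e$, and it equals $D-2d+m$. ∎

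## D. Proof for Theorem 2

The next lemma extracts one exact step from approximating circuits of unbounded length.

*Lemma 6.* Let $172\le k\le d/2$ and $D<3d-9\sqrt k$. Suppose that $\Phi$ has a generic flat Kraus tuple and is a limit of circuits. Then $\Phi$ has a step through some gate $G:H\to H'\otimes E$ whose two cuts are early. The maps of Lemma 2 for these cuts satisfy
$$GY=Y'\otimes v_E,\qquad GZ=Z'\otimes u_E+\sum_iY'K_i\otimes c_i,\tag{D1}$$
with unit vectors $u_E,v_E\in E$ and $\|c_i\|\le2$, and the triple $(Y,Y',v_E)$ is not tame.

*Proof.* Take circuits converging to $\Phi$. The notation $o(1)$ refers to this sequence and is uniform in the position within a circuit. We pass to subsequences freely.

Let $G_j:H_{j-1}\to H_j\otimes E_j$ be the Stinespring isometry of the $j$-th operation, with $E_j=\mathbb C$ for a unitary. Let $\Lambda_j$ be the composition of the first $j$ operations, and $\Psi_j$ that of the others. Channels in bounded dimension form a compact set. So any choice of one position in each circuit has a subsequence converging to a cut of $\Phi$. Likewise, any choice of one operation has a subsequence converging to a step.

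*Step 1: a window of early cuts.* Let $p\in\{2,14\}$ and $\tau>0$. There is $\tau'>0$ such that, in all sufficiently accurate circuits,
$$\lambda_{p+1}(\Lambda_{j-1})\le\tau'\ \Longrightarrow\ \lambda_{6p+2}(\Lambda_j)\le\tau .$$
Otherwise a limiting step would contradict Lemma 4. We can therefore choose $0<\tau_1\le\tau_0$, and then $\tau_2>0$, such that
$$\lambda_{15}(\Lambda_{j-1})\le\tau_1\ \Longrightarrow\ \lambda_{86}(\Lambda_j)\le\tau_0,$$
$$\lambda_3(\Lambda_{j-1})\le\tau_2\ \Longrightarrow\ \lambda_{14}(\Lambda_j)\le\tau_1/2 .$$

Let $t_1$ be the first index with $\lambda_{15}(\Lambda_{t_1})>\tau_1$. It exists because $\lambda_{15}(\Phi)\ge\kappa>\tau_1$. Let $t_0$ be the last $j\le t_1$ with $\lambda_3(\Lambda_{j-1})\le\tau_2$. It exists because $\Lambda_0$ is the identity. Then
$$\lambda_{14}(\Lambda_{t_0})\le\tau_1/2,\qquad\lambda_{15}(\Lambda_{t_1})>\tau_1,\tag{D2}$$
so $t_0<t_1$. For $t_0\le j\le t_1$ we have $\lambda_3(\Lambda_j)\ge\min(\tau_1,\tau_2)$ and $\lambda_{86}(\Lambda_j)\le\tau_0$. Thus every limiting cut from this window is early, and Lemmas 2 and 3 apply to it. From now on, all indices lie in the window.

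*Step 2: following the output sector forward.* Let $B_j$ be a Stinespring isometry of $\Psi_j$, with environment $F_j$. For $X:\mathbb C^d\to H_j$, define the quadratic form
$$q_j(X)=\mathrm{dist}(B_jX,\,I\otimes F_j)^2=\|X\|^2-\frac1d\sum_b|\mathrm{Tr}\,B_{j,b}X|^2,$$
where the $B_{j,b}$ are Kraus operators of $\Psi_j$. It depends continuously on $\Psi_j$. We extend it to maps into $H_j\otimes E_j$ by summing over components. Then $q_{j-1}(X)=q_j(G_jX)$.

At every limiting cut, this form has the one-dimensional kernel $\mathbb CY$, by Lemma 2(a). By compactness there is $\gamma>0$ such that the second smallest eigenvalue of every $q_j$ is eventually at least $2\gamma$. Taking the trace on the span of $X$ and $X'$ gives
$$X\ne0,\quad q_j(X)\le\gamma\|X\|^2,\quad X'\perp X\quad\Longrightarrow\quad q_j(X')\ge\gamma\|X'\|^2.\tag{D3}$$

We may assume that the factorizations at $t_0$ converge. Let $S_{t_0}$ be the isometry $Y$ of their limit, so that $\eta:=q_{t_0}(S_{t_0})=o(1)$. Define $S_j$, a unit vector $v_j$ and $T_j$ recursively by
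$$G_jS_{j-1}=S_j\otimes v_j+T_j,$$
where $S_j\otimes v_j$ is the leading Schmidt term between the matrix space and $E_j$. Then $v_j^\dagger T_j=0$, every component of $T_j$ is orthogonal to $S_j$, and $\|S_j\|^2\ge\|S_{j-1}\|^2/(dD)$. Moreover,
$$\eta=q_j(S_j)+\sum_{t_0<i\le j}q_i(T_i),\qquad d=\|S_j\|^2+\sum_{t_0<i\le j}\|T_i\|^2.\tag{D4}$$

We claim that $q_j(T_j)\ge\gamma\|T_j\|^2$ for all $j$, once $\eta\le\gamma/(dD)$. Suppose this holds for all earlier indices. Then (D4) gives $\|S_{j-1}\|^2\ge d-\eta/\gamma\ge1$. Hence $q_j(S_j)\le\eta\le\gamma\|S_j\|^2$, and (D3) proves the claim for $j$. Consequently
$$\|S_j\|^2=d-o(1),\qquad q_j(S_j)=o(1).\tag{D5}$$

*Step 3: propagating it backward.* Put $Y_{t_1}=S_{t_1}$ and $Y_{j-1}=G_j^\dagger(Y_j\otimes v_j)$. Then $\|Y_j\|^2\le d$, and $\langle Y_j,S_j\rangle=\|S_{t_1}\|^2$ for every $j$. So $\|Y_j-S_j\|=o(1)$. By (D5) and Lemma 2(a), every limit of the $Y_j$ is, up to a phase, the isometry $Y$ of the corresponding limiting cut. This phase can be absorbed in (B3).

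Let $\beta_j$, $L_{j,e}$ and $h_j$ be the quantities (C1) for $G_j$ and the triple $(Y_{j-1},Y_j,v_j)$. The map $G_jY_{j-1}$ is the orthogonal projection of $Y_j\otimes v_j$ onto $\mathrm{ran}\,G_j$. Hence $\beta_j^2=\|Y_j\|^2-\|Y_{j-1}\|^2$, and the sum telescopes:
$$\sum_{t_0<j\le t_1}\beta_j^2=o(1).\tag{D6}$$

*Step 4: the jumps are far from low rank.* Put $\Delta_j=Y_j^\dagger\Lambda_j(\cdot)Y_j$, and let $A_{j-1,a}$ be Kraus operators of $\Lambda_{j-1}$. By construction, $Y_j^\dagger v_j^\dagger G_j=Y_{j-1}^\dagger$ exactly. Therefore $\Delta_j-\Delta_{j-1}$ is completely positive, with Kraus operators
$$M_{j,e,a}=L_{j,e}A_{j-1,a}.$$

By (D2) and Lemma 2(b), the limits of $\Delta_{t_0}$ and $\Delta_{t_1}$ have $\lambda_{14}\le\tau_1/2$ and $\lambda_{14}\ge\tau_1$, respectively. The limit of $\Delta_{t_1}$ has all its Kraus operators in $\mathcal K$. We take the trace of the Choi matrix of $\Delta_{t_1}-\Delta_{t_0}$, first on the whole space and then on $\mathcal K^\perp$. This gives
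$$\sum_{j,e,a}\|M_{j,e,a}\|^2\ge\frac{\tau_1}2-o(1),\qquad\sum_{j,e,a}\mathrm{dist}(M_{j,e,a},\mathcal K)^2=o(1).\tag{D7}$$

By (G1), the closed cones $\mathcal K$ and $\mathcal M$ meet only at $0$. So there is $c_\Phi>0$ with
$$\mathrm{dist}(M,\mathcal K)^2+\mathrm{dist}(M,\mathcal M)^2\ge c_\Phi\|M\|^2$$
for all $M$. We also have $\mathrm{dist}(LA,\mathcal M)\le\mathrm{dist}(L,\mathcal M)\|A\|$ and $\sum_a\|A_{j-1,a}\|^2=d$. Thus (D7) yields
$$\sum_{t_0<j\le t_1}h_j^2\ge\frac{c_\Phi\tau_1}{2d}-o(1).\tag{D8}$$

*Step 5: selecting one gate.* By (D6) and (D8), we can choose one $j$ in each circuit with $h_j>0$ and $\beta_j/h_j\to0$. This operation is a gate, since $h_j=0$ for unitaries. There are finitely many gates, so we may assume that it is always the same $G$. Passing to the limit gives a step between early cuts. Its triple $(Y,Y',v_E)$ satisfies $GY=Y'\otimes v_E$ and is not tame.

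Finally, compare (B3) for the two cuts, using $A'=GA$:
$$GZ\otimes u+\sum_iY'K_i\otimes v_E\otimes a_i=Z'\otimes u'+\sum_iY'K_i\otimes a_i'.$$
Applying $I-Y'Y'^\dagger$ shows that $u'=u_E\otimes u$ for a unit vector $u_E$. Contracting with $u^\dagger$ then gives (D1), with $c_i=u^\dagger a_i'-(u^\dagger a_i)v_E$. ∎

*Completion of the proof.* Put $k=200n$, $\ell=\lceil d/n\rceil$ and $m=200\ell$. The hypotheses give $172\le k\le d/2$, $m\le d$ and $D<3d-9\sqrt k-m$.

Choose an isometry $V:\mathbb C^d\to\mathbb C^n\otimes\mathbb C^\ell$, and identify $R=\mathbb C^{200}\otimes\mathbb C^\ell$ with a subspace of $\mathbb C^d$. The $k$ operators
$$K^0_{ab}=\frac1{\sqrt{200}}\,(|a\rangle\langle b|\otimes I)\,V,\qquad1\le a\le200,\quad1\le b\le n,$$
define a channel and have range in $R$. They satisfy $\|\sum z_{ab}K^0_{ab}\|_\infty^2\le\|z\|^2/200$. By Lemma 1, $K^0$ is a limit of generic flat Kraus tuples.

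Suppose that mixtures of circuits are dense. By (G4) and Choi's criterion [15], each of these tuples defines an extreme point of the set of channels. The convex hull of the closure of the circuits is compact, so it contains every channel. An extreme channel must then lie in the closure of the circuits itself. (Ref. [8] removes randomness by the same use of extremality.)

Apply Lemma 6 to each tuple, and pass to a subsequence with the same gate $G$. All data in (D1) are bounded, so we may assume that they converge as $K\to K^0$. The limits of $Z$ and $Z'$ are injective by Lemma 3. The limit of $\sum_iK_i\otimes c_i$ has range in $R\otimes E$. By Lemma 5 the limiting triple is tame.

This triple is also a limit of triples that are not tame. Since tame triples form an open set, we have a contradiction. ∎

## E. Proof for Theorem 3

For part (1), we may assume that $\epsilon<1$. We use Sec. A with $s=\lfloor d/2\rfloor$, so that the width is $\lceil5d/2\rceil$.

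Channels with a representation by invertible Kraus operators are dense. Choose a finite $\epsilon/2$-net of them, and let $a>0$ be the smallest singular value among all their Kraus operators. The elementary channel is the one defined by $N_\theta$ with $\theta=a\sqrt\epsilon/2$.

For a net point $\Phi=\sum_iK_i\cdot K_i^\dagger$, we maintain
$$\Phi-\Delta=\sum_iw_i\,K_i\cdot K_i^\dagger,\qquad S^\dagger S=\sum_iw_iK_i^\dagger K_i,\qquad0<w_i\le1 .$$
Initially all $w_i=1$. While some $w_i>\epsilon/4$, put $C=tK_iS^{-1}$, with $t>0$ chosen so that $\sigma_s(C)=\theta$. The singular values of $K_iS^{-1}$ lie in $[a,w_i^{-1/2}]$, so
$$\theta^2w_i\le t^2\le\epsilon/4<w_i .$$
Thus $C$ is a contraction hosted by $N_\theta$. Its transfer replaces $w_i$ by $w_i-t^2$, which is positive and at most $(1-\theta^2)w_i$.

After finitely many transfers, all $w_i\le\epsilon/4$. The missing part $\Phi-\Delta$ and the part left in $\mathcal W$ then each have diamond norm at most $\epsilon/4$. Together with the error of the net, this proves part (1).

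For part (2), suppose that compilers with a bounded number of gates achieve errors tending to zero. Along a subsequence all their gates converge. Choose $\Phi$ with $k=7$ that is generic for the limiting compiler.

We have $D<2d-4\sqrt7$. By (B2) and (G1) with $r=2$, the span of the $x_i$ at any cut contains only matrices of rank at most one. Such a space has a common left or right tensor factor, so $p=1$ or $f=1$. In the first case $\lambda_2(\Lambda)=0$. In the second case $\lambda_2(\Lambda)=\lambda_2(\Phi)\ge\kappa$.

In each circuit approximating $\Phi$, select the first operation after which $\lambda_2(\Lambda_j)>\kappa/2$. A subsequence converges to a step of the limiting compiler with $p=1$ and $f'=1$. Since $d\ge14$, we also have $D<3d-9\sqrt7$, so Lemma 4 applies. It gives $7\le6$, a contradiction. ∎
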